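\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Dynamic Fair Division of Indivisible Goods with Additive Valuations:\\
Near-Optimal Maximin Shares with\\ Constant Amortized Disruptions per Arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how to keep an allocation of indivisible goods fair while players with additive valuations arrive one at a time. Every change to an earlier player's bundle counts as a disruption, and fairness is measured by the maximin share (MMS) for the current number of players. Our main result reduces this dynamic problem to the static one. Combined with a recent static existence theorem of Lin et al.\ \cite{lin}, it gives, for every $\eps>0$, a deterministic algorithm that is $(1-\eps)$-MMS at all times after the first $n_0(\eps)$ arrivals and makes only $O_\eps(1)$ disruptions per arrival, amortized. At earlier times it matches the best static guarantee.

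We also prove three limits for deterministic algorithms. The amortized number of disruptions must be $\Omega(1/\eps)$. An algorithm that only recalls goods from earlier players cannot be better than $1/2$-MMS at all times. For submodular valuations, any constant approximation needs linearly many disruptions per arrival.
\end{abstract}

\section{Introduction}

The theory of fair division goes back to Steinhaus \cite{steinhaus}, who asked that each of $n$ players receive a $1/n$ fraction of her value for a divisible resource. For indivisible goods the standard substitute is the {\em maximin share} of Budish \cite{budish}. This is the value a player can secure by splitting the goods into $n$ bundles and taking the worst one. An allocation is $\alpha$-MMS if everyone gets at least $\alpha$ times her maximin share. The factor $\alpha=1$ is not always attainable \cite{pw}, but Lin, Liu, Tao, Wu and Zhang \cite{lin} recently proved that for additive valuations the best factor tends to $1$ as $n$ grows.

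These results assume that all players are present from the start. When they join over time, as the users of a pool of machines do, recomputing the allocation at each arrival may disturb everybody. Friedman, Psomas and Vardi \cite{fpv15,fpv17} therefore asked how much fairness survives if each arrival disrupts only a few players, and answered the question for a homogeneous divisible resource. Li, Li and Li \cite{lll} allowed heterogeneous valuations. They obtained an $O(\log n)$-proportional algorithm that recalls resource from one player per arrival, and they closed by proposing the version with indivisible goods.

That version has a new difficulty. A newcomer may value only goods that others cannot spare, so serving her can start a long chain of replacements. Reserving goods for future players does not obviously help, because one additional player can reduce a maximin share to zero. The work we know on arriving players and indivisible goods forbids reallocation. In that model no deterministic algorithm has a positive guarantee without advance information \cite{kms}. If $n$ is known and the adversary is oblivious, a randomized algorithm is $1/24$-MMS with probability $0.4$, even for submodular valuations \cite{chawla}. We show that, for additive valuations, a constant amortized number of disruptions recovers essentially all of the static guarantee.

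\paragraph{Our Models and Results.}
The goods are fixed. Players with arbitrary additive valuations arrive in adversarial order, and their number is unknown. After each arrival the algorithm may change bundles, and it pays one {\em disruption} for each earlier player whose bundle changes. Let $\rho_t$ be the best MMS factor that can be guaranteed in static instances with $t$ players. Our main result is Theorem~\ref{thm:main}:

\begin{quote}
{\em For every $\eps>0$ there are a constant $\tau(\eps)$ and a deterministic algorithm such that, for every $t$, the allocation after $t$ arrivals is $\min\{1-\eps,\rho_t\}$-MMS and at most $\tau(\eps)\,t$ disruptions have been made. In particular, the allocation is $(1-\eps)$-MMS whenever $t\ge n_0(\eps)$.}
\end{quote}

The constants do not depend on the number of players, the number of goods or the values. The result follows from a self-contained reduction (Theorem~\ref{thm:red}) that calls on static allocations as a black box, together with the existence theorem of \cite{lin}. We know of no earlier algorithm that maintains any constant MMS factor in this setting with a sublinear number of disruptions per arrival. We do not compute $\tau(\eps)$ or analyze running time. If players may also depart, we obtain the factor $1-\eps$ against the share for $\lceil(1+\eps)k\rceil$ bundles, whenever the number $k$ of players present is large enough (Theorem~\ref{thm:dep}).

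Our model differs from that of \cite{lll} in two ways: the bound on disruptions is amortized, and a disrupted player may gain goods as well as lose them. The second change is necessary, since algorithms that only recall goods cannot beat the factor $1/2$. We also show that $\tau(\eps)=\Omega(1/\eps)$, and that the result fails for submodular valuations (Theorem~\ref{thm:low}).

The main idea is to look for slack in {\em time}. Once we set aside the players who are satisfied by a single good, each remaining player's share falls by only a constant factor while the number of remaining players doubles. Such a period therefore splits into constantly many stages, within each of which almost all shares are almost constant. During a stage that ends with $N$ players, we can serve almost everyone as though $N$ players were already present. With $x$ arrivals still to come, this leaves room for about $x$ more players. We arrange the allocation so that this room lets us admit a newcomer with $O(\sqrt{N/x})$ amortized disruptions, which sums to $O(N)$. A static allocation is needed only for the last $O(1)$ arrivals of the stage.

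\paragraph{Additional Related Work.}
Arriving players were studied for divisible resources in \cite{walsh,kash}. For a homogeneous resource, the trade-off between fairness and disruptions is developed further in \cite{vpf}, and Im et al.\ \cite{im} give amortized bounds for weighted players. The survey \cite{survey} notes the absence of results for arriving players with indivisible goods. Reallocation has also been studied when the goods arrive and the players are fixed \cite{he,yang,huangteh}. In the static problem, $\rho_n\ge 7/9$ for all $n$ \cite{huangzhou}, and $\rho_n\le 1-\Omega(1/\log n)$ for large $n$ \cite{fg}.

Several of our tools have well-known origins. Allocating ranks in place of goods, and removing a player together with one good, are standard for maximin shares \cite{bl,amns}. Rounding the values follows the approximation schemes for machine covering \cite{woeginger}. The exchange step in Lemma~\ref{lem:lottery} is a form of the sensitivity arguments used in scheduling with bounded migration \cite{sss,sv}. Lemma~\ref{lem:round} is iterated rounding in the style of Beck and Fiala \cite{bf}, and building a dynamic solution by merging static ones goes back to Bentley and Saxe \cite{bs}.

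\section{Preliminaries}

\paragraph{Fair Division Problem.}
Let $M$ be a finite set of goods. Player $i$ has a nonnegative additive valuation $v_i$. An {\em allocation} gives disjoint bundles to the players. For $S\subseteq M$, let $\mu_i(k,S)$ be the maximum, over all partitions of $S$ into $k$ possibly empty bundles, of the least value of a bundle under $v_i$. For $k\ge2$ and $g\in S$,
\begin{equation}\label{eq:mono}
\mu_i(k,S)\le \mu_i(k-1,S\setminus\{g\})\le\mu_i(k-1,S),
\end{equation}
where the first inequality follows by dissolving the bundle that contains $g$.

An allocation $(A_1,\dots,A_k)$ is {\em $\alpha$-MMS} if $v_i(A_i)\ge\alpha\mu_i(k,M)$ for all $i$. Let $\rho_k$ be the largest $\alpha\le1$ such that every additive instance with $k$ players has an $\alpha$-MMS allocation. We use the following result only to deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:red}.

\begin{theorem}[Lin, Liu, Tao, Wu and Zhang \cite{lin}]\label{thm:static}
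For every $\eps\in(0,1)$ there is an integer $n_0(\eps)$ such that $\rho_k\ge1-\eps$ for all $k\ge n_0(\eps)$.
\end{theorem}

\paragraph{Dynamic Fair Division Problem.}
In the {\em dynamic maximin share} (DMS) problem, player $t$ arrives at time $t$ and reveals $v_t$. The algorithm then outputs an allocation $A^t=(A^t_1,\dots,A^t_t)$, which is judged against the shares $\mu_i(t,M)$. A {\em disruption} is a pair $(i,t)$ with $i<t$ and $A_i^t\ne A_i^{t-1}$, however many goods are involved. An algorithm is {\em $\tau$-disruptive} if, for every input and every $t$, it makes at most $\tau t$ disruptions up to time $t$. It is {\em recall-only} if $A_i^t\subseteq A_i^{t-1}$ for all $i<t$. The $\tau$-recallable algorithms of \cite{lll} are recall-only.

\paragraph{Remark.}
All algorithms are deterministic, so the adversary may choose $v_t$ after seeing $A^{t-1}$. Goods may stay unallocated. Giving them all to player $1$ would cost at most one more disruption per arrival.

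\section{Requests and Their Realization}\label{sec:req}

Fix $\eps\le1/20$ with $1/\eps$ an integer. In our upper bounds, constants and $O(\cdot)$ depend only on $\eps$. In this section we also fix a set $G$ of goods and a positive integer $N$, and we write
$$\mu_i(k)=\mu_i(k,G),\qquad T=N/\eps^3 .$$
We add worthless dummy goods so that $|G|\ge T+2N/\eps$, and omit them from the output. Each player ranks $G$ by decreasing value, with ties broken once and for all, and $v_i[r]$ is the value of her good of rank $r$. We drop the index $i$ when the player is clear.

Players will ask for valuable goods by rank and for the remaining goods in bulk. To measure bulk, let $u=v[T+2N/\eps]$ and $D'=\sum_{r>T}\min\{v[r],u\}\ge 2Nu/\eps$. Put $w(g)=\min\{v(g),u\}/D'$ if $u>0$, and $w(g)=\eps/(2N)$ otherwise. In both cases the additive measure $w$ satisfies
\begin{equation}\label{eq:w}
w(g)\le\frac{\eps}{2N},\qquad v(S)\ge D'w(S),\qquad w(G\setminus S)\ge1\ \text{ if } |S|\le T .
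\end{equation}

A {\em request} $\omega$ of a player consists of a multiset $R$ of ranks in $\{1,\dots,T\}$, called {\em tickets}, and a {\em bulk} $\varphi\in[0,1]$. Let $C_\omega(r)$ be the number of its tickets of rank at most $r$. A {\em realization} of a collection of requests assigns
\begin{itemize}
\item to each ticket of rank $r$, one of its owner's $r$ best goods, and
\item to each request $\omega$, a set $S_\omega$ with $\varphi-\eps/N\le w(S_\omega)\le\varphi$ in its owner's measure,
\end{itemize}
with no good used twice. By \eqref{eq:w}, the owner of a realized request receives value at least
$$\mathrm{val}(\omega)=\sum_{r\in R}v[r]+D'\,(\varphi-\eps/N)^+ .$$
For an integer $0\le x<N$, call $\omega$ {\em $x$-good} if $\mathrm{val}(\omega)\ge(1-8\eps)\mu(N-x)$. An $x$-good request is also $x'$-good for all $x'\le x$.

For a collection of requests, write $C(r)$ for the sum of the $C_\omega(r)$. The collection has {\em weight at most $W$} if $C(r)\le Wr/N$ for all $r\le T$ and its total bulk is at most $(1-\eps)W/N$. Weight bounds add when collections are combined.

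First we give each player a lottery over requests that uses a $1/N$ share of the ranks. Away from constantly many ranks it uses strictly less, and this saving will later keep chains of replacements short.

\begin{lemma}\label{lem:lottery}
There is a constant $K$ with the following property. Every player has a finitely supported random request $\omega$, an integer $b$, and a set $Z\subseteq\{0,\dots,T\}$ with $0,b\in Z$ and $|Z|\le K$, such that, writing $f_\omega(r)=\varphi\cdot(r-b)^+$, for all integers $0\le r\le T$ and $0\le x<N$:
\begin{enumerate}
\item[(a)] $|C_\omega(r)-f_\omega(r)|\le K$ in every outcome;
\item[(b)] $\E C_\omega(r)+\eps\,\E f_\omega(r)\le (r-\eps\dist(r,Z))/N$, and $\E\varphi\le(1-2\eps)/N$;
\item[(c)] $\Pr[\omega\text{ is not $x$-good}]\le Kx/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu=\mu(N)$. Call a good {\em huge} if its value exceeds $\mu/\eps$, {\em small} if its value is at most $\eps\mu$, and {\em large} otherwise. Let $h$ be the number of huge goods, $b$ the number of huge and large goods, and $D$ the total value of the small goods. Then
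$$h<N,\qquad b<N/\eps,\qquad D\le2N\mu,$$
since otherwise we could form $N$ bundles each worth more than $\mu$.

\emph{Step 1: one family of bundles for all $x$.} Let $N'=N-h$. For $1\le k\le N'$ put
$$\theta(k)=\min\{\mu(h+k),\,(1+1/\eps)\mu\}\ge\mu .$$
By \eqref{eq:mono}, the goods that are not huge can be split into $k$ bundles of value at least $\theta(k)$.

Suppose $\mu>0$. Round each large value down to a multiple of $\eps^2\mu$, and replace the small goods by $\lfloor D/(\eps\mu)\rfloor$ {\em tokens} of value $\eps\mu$. Call the rounded goods and the tokens {\em pieces}. A set of pieces is {\em $k$-full} if it has at most $2/\eps^2$ pieces and value at least $(1-2\eps)\theta(k)$. There are $k$ disjoint $k$-full sets. Indeed, in each of the $k$ bundles above, rounding loses at most an $\eps$ fraction and passing to tokens loses at most $\eps\mu$. Surplus pieces can be dropped, because any $2/\eps^2$ pieces are worth at least $\theta(k)$. Since $\theta$ is nonincreasing, a $k$-full set is $(k+1)$-full.

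We claim that there is a constant $L$ such that, for $k<N'$, any $k$ disjoint $(k+1)$-full sets can be turned into $k+1$ such sets while keeping all but $L$ of them. In units of $\eps^2\mu$, piece values are integers at most $\eps^{-3}$, and fullness is defined by an integer threshold at most $2\eps^{-3}$. Fix the threshold. The {\em type} of a full set is its multiset of piece values, so there are constantly many types. Describe a family of disjoint full sets by the vector that counts its members of each type and the unused pieces of each value. Call such a vector {\em extendable} if the pieces it describes can be regrouped to give one more full set.

By Dickson's lemma \cite{dickson}, every set of nonnegative integer vectors of fixed dimension has finitely many coordinatewise minimal elements. Let $L$ be the largest number of members in a minimal extendable vector, over all thresholds. It depends only on $\eps$. The vector of our family is extendable, so it dominates a minimal one. Regrouping only the corresponding members and unused pieces proves the claim.

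Starting from the empty family, the claim yields families $\cF_1,\dots,\cF_{N'}$, where $\cF_k$ consists of $k$ disjoint $k$-full sets. Each step introduces at most $L+1$ new members. Hence
\begin{equation}\label{eq:robust}
\text{for } 0\le x<N', \text{ all but at most }(L+1)x\text{ members of }\cF_{N'}\text{ are }(N'-x)\text{-full}.
\end{equation}
If $\mu=0$, let $\cF_{N'}$ consist of $N'$ empty sets, which we regard as full since $\theta=0$. Add the $h$ huge goods as singletons, and choose one of the resulting $N$ sets uniformly at random.

\emph{Step 2: the request.} Let $Z$ consist of $0$, $h$, and the last rank of each group of large goods with equal rounded value. Thus $b=\max Z$ and $|Z|\le\eps^{-3}+2$. For each huge or large good in the chosen set, of rank $j$ say, issue a ticket of rank $\lceil(j+z)/2\rceil$, where $z$ is the least element of $Z$ with $z\ge j$. If the set has $\nu$ tokens, put $\varphi=(1-2\eps)\nu\eps\mu/D$, with $\varphi=0$ if $\nu=0$. Finally, draw $\zeta$ uniformly from $[0,1)$ and issue tickets in $(b,T]$ so that, for each $r\in(b,T]$, exactly $\lfloor\varphi(r-b)+\zeta\rfloor$ of them have rank at most $r$. This number has mean $f_\omega(r)$ and differs from it by less than $1$. So (a) holds for $K\ge2/\eps^2+1$.

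The $N$ sets are disjoint, so $\E\varphi\le(1-2\eps)/N$. If $z'<r\le z$ for consecutive $z',z\in Z$, then $f_\omega(r)=0$, and the number of goods that could produce a ticket of rank at most $r$ is $\max\{z',2r-z\}=r-\dist(r,Z)$. Each is chosen with probability at most $1/N$. If $r>b$, the left side of the first inequality in (b) is at most
$$\frac{b+(1+\eps)(1-2\eps)(r-b)}{N}\le\frac{r-\eps(r-b)}{N}.$$
This proves (b).

\emph{Step 3: the value.} Suppose the chosen set lies in $\cF_{N'}$ and is $k$-full. The ticket of a large good is worth at least its rounded value. By summation by parts, the tickets in $(b,T]$ are worth at least $\varphi\sum_{b<r\le T}v[r]-\eps\mu$. Moreover,
$$\sum_{r>T}v[r]-D'\le\frac{2N}{\eps}\,v[T]\le\frac{2N}{\eps}\cdot\frac{D}{T-b}\le\eps D,
\qquad \frac{\eps D'}{N}\le\frac{\eps D}{N}\le2\eps\mu .$$
So these tickets and the bulk contribute at least $\varphi(1-\eps)D-3\eps\mu\ge(1-3\eps)\nu\eps\mu-3\eps\mu$, and
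\begin{equation}\label{eq:val}
\mathrm{val}(\omega)\ge(1-3\eps)(1-2\eps)\theta(k)-3\eps\mu\ge(1-8\eps)\theta(k).
\end{equation}
We prove (c) in two cases.

Case 1: $\mu(N-x)\le(1+1/\eps)\mu$. A huge singleton gives a ticket of rank at most $h$, which is worth more than $\mu/\eps$, so its request is $x$-good. If $x\ge N'$, there are at most $x$ other sets. If $x<N'$, then $\theta(N'-x)=\mu(N-x)$, and by \eqref{eq:robust} and \eqref{eq:val} at most $(L+1)x$ sets can give a request that is not $x$-good.

Case 2: $\mu(N-x)>(1+1/\eps)\mu$. Take a partition attaining $\mu(N-x)$. Fewer than $x$ of its bundles can be split into two parts each worth more than $\mu$, by the definition of $\mu$. Consider a bundle that cannot be split in this way. It is worth more than $3\mu$, so it contains a good worth more than $\mu$, as otherwise a greedy split would succeed. The rest of the bundle is then worth at most $\mu$. Hence at least $N-2x$ goods have value at least $\mu(N-x)-\mu$. This value exceeds $\mu/\eps$ and is at least $(1-\eps)\mu(N-x)$. Each good of rank $j\le N-4x$ is therefore huge, and its ticket has rank $\lceil(j+h)/2\rceil\le N-2x$, so its request is $x$-good. At most $4x$ sets remain.
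\end{proof}

A player who has just arrived will receive a wasteful but simple request. By Lemma~\ref{lem:lottery} and Markov's inequality, each of the following events has probability at most $1/4$: the request is not $\lfloor N/(4K)\rfloor$-good; it has a ticket of rank at most $N/4$; its bulk exceeds $4/N$. Fix an outcome that avoids all three, and call it the player's {\em spare}. By (a) it has at most $K+4/\eps^3$ tickets, so it has weight at most $c_0=4K+16/\eps^3$.

Next we show that a whole group of players can be served with only constant waste in total. We need a standard rounding fact.

\begin{lemma}\label{lem:round}
Let each of $s$ players have a finitely supported lottery over her requests. Let $\psi_1,\dots,\psi_m$ be real functions of a request, possibly depending on its owner, with $|\psi_j|\le a_j$ on all the supports. Then we can choose one request from each support so that, for every $j$, the total of $\psi_j$ over the players exceeds its expected total by at most $2ja_j$.
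\end{lemma}

\begin{proof}
For $j=m,\dots,1$ in turn, consider the profiles of lotteries that are supported within the current supports and preserve the expected totals of $\psi_1,\dots,\psi_j$. They form a polytope defined by nonnegativity and $s+j$ equations. Move to a vertex. It has at most $s+j$ positive coordinates, so at most $j$ players still have a nontrivial lottery. At the end choose arbitrarily from the supports. The total of $\psi_j$ is preserved through round $j$, and afterwards only those $j$ players move.
\end{proof}

\begin{lemma}\label{lem:block}
There is an integer constant $c\ge c_0$ such that, for any $s\le N$ players, we can choose one $0$-good request per player and a nonempty set $Q\subseteq\{0,\dots,T\}$ with $|Q|\le c$ so that:
\begin{enumerate}
\item[(i)] the requests have weight at most $s+c$, and more precisely, for all $r\le T$,
$$C(r)\le\frac{(s+c)r}{N}-\frac{\eps s}{16N}\dist(r,Q);$$
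\item[(ii)] for every $0\le x<N$, at most $c(1+sx/N)$ of the requests are not $x$-good.
\end{enumerate}
\end{lemma}

\begin{proof}
If $s$ is at most a constant $s_0$, use the spares and $Q=\{0\}$, with $c\ge s_0c_0$. So we may assume that $s$ exceeds any constant we need.

List the elements of the players' sets $Z_i$ in increasing order, with multiplicity. Let $Q$ consist of $0$, $T$, and every $(\lfloor\eps s/8\rfloor+1)$-th entry. Then $|Q|\le q_0:=2+8K/\eps$. Each {\em gap}, meaning an open interval between consecutive points of $Q$, contains at most $\eps s/8$ entries. Write $d(r)=\dist(r,Q)$. A player with no entry in the gap containing $r$ has $\dist(r,Z_i)\ge d(r)$, so
\begin{equation}\label{eq:dist}
\sum_i\dist(r,Z_i)\ge s\,d(r)/2 .
\end{equation}

\emph{Step 1: pruning.} Let $\xi=\eps/(2q_0+2)$, and let $A$ be a constant fixed at the end. Call a request {\em heavy} if $\varphi>4/N$ and one of the quantities $\varphi$ and $f_\omega(q)$, $q\in Q$, exceeds $\xi$ times its expected total over the $s$ players. By Markov's inequality, each player's request is heavy with probability at most $1/4$, and these probabilities sum to at most $(q_0+1)/\xi$.

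Order each player's outcomes by their smallest ticket rank, putting those without tickets last. Delete the first $A/s$ of the probability mass, splitting an outcome if necessary. Then delete all heavy requests and renormalize. Let $\delta_i$ be the mass that player $i$ loses, and let $\Delta=2\sum_i\delta_i$, which is bounded by a constant. For large $s$ we have $\delta_i\le1/2$ and $\Delta\le s$. Renormalizing multiplies probabilities by at most $1+2\delta_i\le2$. Write $\E'$ for expectation under the pruned lotteries.

If $r<AN/s$, then $\E C_\omega(r)<A/s$, so no remaining request has a ticket of rank at most $r$. The displayed bound in (i) is then trivial, as $d(r)\le r$. Now let $r\ge AN/s$. The first deletion either removes every request with a ticket of rank at most $r$, or removes only such requests. Hence, for player $i$,
$$\E'C_\omega(r)\le(\E C_\omega(r)-A/s)^++2\delta_ir/N .$$
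Put $P_i=(r-\eps\dist(r,Z_i))/N$, so that $P_i-\eps r/N\ge(1-2\eps)r/N\ge A/(2s)$. By Lemma~\ref{lem:lottery}(b),
$$(\E C_\omega(r)-A/s)^++\eps\,\E f_\omega(r)\le\max\{P_i-A/s,\ \eps r/N\}\le P_i-A/(2s).$$
Let $F(r)=\sum_i\E f_\omega(r)$. Summing over the players and using \eqref{eq:dist}, we get
\begin{equation}\label{eq:mean}
\sum_i\E'C_\omega(r)+\eps F(r)\le\frac{(s+\Delta)r-\eps s\,d(r)/2}{N}-\frac A2\qquad(r\ge AN/s).
\end{equation}

\emph{Step 2: rounding.} Let $\beta=\eps/128$. For $\ell=0,\dots,\lceil\log_2(sT/N)\rceil$, choose $\Gamma_\ell\subseteq\{0,\dots,T\}$ so that every integer $r\in[0,T]$ with $d(r)\le2^\ell N/s$ has some $r^+\in\Gamma_\ell$ with $0\le r^+-r\le\beta2^\ell N/s$. We can take $|\Gamma_\ell|\le2q_0/\beta$: cover these integers by that many intervals of length $\beta2^\ell N/s$, and take the largest one in each interval. Let $x_\ell=\min\{N-1,\lfloor2^\ell N/s\rfloor\}$.

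Apply Lemma~\ref{lem:round} to the pruned lotteries with the following list of functions. First come $\varphi$ and $f_\omega(q)$ for $q\in Q$. Then, for each $\ell$ in increasing order, come $C_\omega(r)-f_\omega(r)$ for $r\in\Gamma_\ell$, and the indicator that $\omega$ is not $x_\ell$-good. Since no request is heavy, $\varphi\le(\xi s+4)/N$ and $f_\omega(q)\le\xi F(q)+4T/N$. The functions of level $\ell$ have absolute value at most $K$ and index $O(\ell+1)$. So there is a constant $c_1$, independent of $A$, such that the totals exceed their $\E'$-expectations by at most
\begin{equation}\label{eq:err}
\frac{\eps s+c_1}{N}\ \text{ for }\varphi,\qquad \eps F(q)+c_1\ \text{ for }f_\omega(q),\qquad\beta2^\ell+c_1\ \text{ at level }\ell .
\end{equation}

All chosen requests are $0$-good by Lemma~\ref{lem:lottery}(c). Their total bulk is at most
$$\frac{(1-2\eps)(s+\Delta)+\eps s+c_1}{N}\le\frac{(1-\eps)(s+c)}{N}$$
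for large $c$. For (ii), take the least $\ell$ with $x\le2^\ell N/s$. Then $x\le x_\ell$ and $2^\ell\le1+2sx/N$. At most $2K2^\ell+\beta2^\ell+c_1$ requests are not $x_\ell$-good, which proves (ii).

\emph{Step 3: the ticket counts.} Let $\hat f_\omega$ be the function that agrees with $f_\omega$ on $Q$ and interpolates linearly on each gap. The function $f_\omega$ is convex, with slopes in $[0,\varphi]$, so $f_\omega\le\hat f_\omega\le f_\omega+\varphi d$. The two functions agree on every gap that does not contain the owner's $b$, and a given gap contains $b$ for at most $\eps s/8$ players. Also $\E\varphi\le1/N$ and $\E'\varphi\le2/N$. Interpolating the bounds \eqref{eq:err} at the points of $Q$, we find that the chosen requests $\omega_i$ satisfy
\begin{align*}
\sum_if_{\omega_i}(r)\le\sum_i\hat f_{\omega_i}(r)
&\le\sum_i\E'\hat f_\omega(r)+\eps\sum_i\E\hat f_\omega(r)+c_1\\
&\le\sum_i\E'f_\omega(r)+\eps F(r)+\frac{3\eps s\,d(r)}{8N}+c_1 .
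\end{align*}
Add the level-$\ell$ bound for $C_\omega(r)-f_\omega(r)$ and apply \eqref{eq:mean}. For $r\in\Gamma_\ell$ with $r\ge AN/s$, this gives
$$C(r)\le U(r)+\beta2^\ell+2c_1-\frac A2,\qquad\text{where } U(r)=\frac{(s+\Delta)r-\eps s\,d(r)/8}{N}.$$
The function $U$ is $(3s/N)$-Lipschitz. For an arbitrary $r\ge AN/s$, take the least $\ell$ with $d(r)\le2^\ell N/s$, so that $2^\ell\le1+2s\,d(r)/N$. Then
$$C(r)\le C(r^+)\le U(r)+4\beta2^\ell+2c_1-\frac A2\le U(r)+\frac{\eps s\,d(r)}{16N}+1+2c_1-\frac A2 .$$
Taking $A=4c_1+2$ and $c\ge\Delta$ proves (i).
\end{proof}

It remains to turn requests into goods without moving too much. For $1\le x\le N$, say that a collection of at most $2N$ requests has {\em margin $x$} if its total bulk is at most $1-\eps$ and, for some nonempty set $Q$ of at most $c$ integers,
$$C(r)\le r-\sigma(r)\ \text{ for all } r\le T,\qquad\text{where }\ \sigma(r)=\frac{xr}{2N}+\frac{\eps}{32}\dist(r,Q).$$
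An {\em update} deletes some requests and inserts others. Its {\em cost} is the number of surviving requests whose goods change.

\begin{lemma}\label{lem:real}
Consider a sequence of updates that starts from the empty collection, and suppose that after each update the collection has some margin $x\ge1$. Then a realization can be maintained online at the following amortized costs:
\begin{enumerate}
\item[(i)] $O(\sqrt{WN})$ for an update whose inserted requests have weight at most $W$, where $1\le W\le N$;
\item[(ii)] $O(\sqrt{N/x})$ for an update that inserts only one spare and leaves margin $x$.
\end{enumerate}
An update that inserts nothing is free.
\end{lemma}

\begin{proof}
The goods of deleted requests become unallocated. Suppose the inserted requests have at most $p$ tickets, all of rank greater than $r_0$, and total bulk at most $p/N$. In case (i) we take $p=W/\eps^3$ and $r_0=0$. In case (ii) we take $p=O(1)$ and $r_0=\lfloor N/4\rfloor$.

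\emph{Tickets.} There are at most $T$ tickets. Sort them by rank, $r_1\le r_2\le\cdots$. We have $j\le C(r_j)\le r_j-\sigma(r_j)$. Since $\sigma$ is $1$-Lipschitz, $r_j-j\ge\sigma(r_j)\ge\sigma(j)-(r_j-j)$, and so
$$r_j\ge j+\sigma(j)/2 .$$
Cut the positions $1,\dots,T$ into consecutive groups. The first group is $1,\dots,r_0$. A later group that starts at $j$ ends at $\min\{T,j+\lfloor\sigma(j)/2\rfloor\}$.

Process the groups in order, and consider a ticket that has no good in a group ending at position $e$. Its rank is at least $e$. In the first group this holds because the ticket is new, and in later groups by the displayed inequality. The tickets in positions up to $e$ hold fewer than $e$ goods. So our ticket can take one of its owner's $e$ best goods that none of them holds. That good is unallocated, or lies in some $S_\omega$, or is taken from a ticket in a later group.

The number of tickets without a good never increases, and it decreases in the first two cases. Hence at most $p$ goods leave the sets $S_\omega$, and at most $\min\{p,m\}$ tickets move in a group of size $m$. Unless the group is the first or the last, each of its positions $j$ has $\sigma(j)\le3m$. The number of requests changed so far is therefore at most
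$$3p+\sum_{r_0<j\le T}\min\{1,3p/\sigma(j)\}.$$
The terms with $j\in Q$ contribute at most $c$, and $\sum_{j\le T,\,j\notin Q}\dist(j,Q)^{-1/2}=O(\sqrt N)$. In case (i), the inequality $\min\{1,z\}\le\sqrt z$ gives $O(\sqrt{WN})$. In case (ii), $j>N/4$ gives $\sigma(j)\ge x/8+\eps\dist(j,Q)/32=\Omega(\sqrt{x\dist(j,Q)})$, and we get $O(\sqrt{N/x})$.

\emph{Bulk.} New requests start with $S_\omega=\emptyset$. The {\em deficit} of a request is $\varphi-w(S_\omega)\ge0$. Let $\Psi$ be the total deficit. By \eqref{eq:w}, the update has so far increased $\Psi$ by $O(p/N)$.

Suppose a request $\omega$, with measure $w$, has deficit greater than $\eps/N$. The goods not held by tickets have $w$-measure at least $1$, by \eqref{eq:w}. They are partitioned into the sets $S_{\omega'}$ and the unallocated set. For each part $S$, let $w_S$ be its owner's measure, with $w_S=0$ for the unallocated set. The total bulk is at most $1-\eps$, so
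$$\sum_S\big((1-\eps/2)\,w(S)-w_S(S)\big)\ge\eps/2 .$$
The term of $S_\omega$ is not positive, so some other part $S$ has a term of at least $\eps/(4N)$. The goods $g\in S$ with $w_S(g)\le(1-\eps/2)w(g)$ then have $w$-measure at least $\eps/(4N)$. Move such goods to $S_\omega$ until the moved $w$-measure first reaches $\eps/(4N)$. By \eqref{eq:w} it stays below $\eps/N$, so all deficits remain nonnegative.

This transfer changes two requests and decreases $\Psi$ by at least $\eps^2/(8N)$. We repeat it until no deficit exceeds $\eps/N$. Since $\Psi$ starts at $0$ and is never negative, each update accounts for $O(p)$ transfers.
\end{proof}

\section{Dynamic Maximin Share (DMS) Problem}

We begin with the special case in which most shares hardly change. Keep $G$ and $N$ as in Section~\ref{sec:req}, and let $\gamma=1/(16c^2)$. Suppose $k_0$ players are present initially, and call one of them {\em stable} if $\mu_i(N)\ge(1-\eps)\mu_i(k_0)$. Nothing is assumed about the players who arrive later.

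Algorithm $\cA^S_{DMS}$, defined in Algorithm~\ref{alg:stage}, groups the players into {\em blocks}, each served by Lemma~\ref{lem:block}. Recent arrivals that belong to no block are {\em loose}. Every block and every spare wastes constant weight. When $k$ players are present we can afford waste proportional to $x=N-k$, so the algorithm consolidates as $x$ shrinks.

\begin{algorithm}[htbp]
\caption{Algorithm $\cA^S_{DMS}(G,N)$}\label{alg:stage}
\begin{algorithmic}[1]
\REQUIRE $k_0$ players who are present, followed by further arrivals.
\STATE Form a block $B^*$ of the stable players and a block $B_0$ of the other players present. Set $J=0$.
\FOR{$k=k_0,\dots,N-1/\gamma$, when $k$ players are present}
\STATE Set $x=N-k$. If $k>k_0$, the newcomer is loose.
\STATE If more than $\gamma x$ players are loose, increase $J$ by one and make them the block $B_J$.
\STATE If $J>\lfloor\gamma x\rfloor$, merge $B_{\lfloor\gamma x\rfloor},\dots,B_J$ into a new block $B_{\lfloor\gamma x\rfloor}$ and set $J=\lfloor\gamma x\rfloor$.\label{step:merge}
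\STATE Replace the requests of each new block by those of Lemma~\ref{lem:block}.
\STATE Let a player hold her spare exactly when she is loose, or she lies in a block other than $B^*$ and her block request is not $x$-good. In the latter case she holds both requests.
\STATE Update the realization by Lemma~\ref{lem:real}, and give each player the goods of her requests.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stage}
Suppose $k_0\ge(1-\gamma)N$ and all but at most $\gamma N$ of the first $k_0$ players are stable. Then, for every $k$ with $k_0\le k\le N-1/\gamma$, algorithm $\cA^S_{DMS}$ gives each player value at least $(1-9\eps)\mu_i(k)$. It makes $O(N)$ disruptions in total.
\end{lemma}

\begin{proof}
We first check that the requests have margin $x$. At most $2\gamma N$ players lie outside $B^*$. Since $\gamma x\ge1$, there are at most $2\gamma x$ blocks other than $B^*$, and at most $3\gamma x$ blocks in all. By Lemma~\ref{lem:block}(ii), the number of spares is at most
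$$\gamma x+c\,(2\gamma x+2\gamma x)\le5c\gamma x .$$
The weight bounds of the blocks and spares thus sum to at most
$$k+3c\gamma x+5c^2\gamma x\le k+x/2=N-x/2 .$$
Since $|B^*|\ge N/2$, Lemma~\ref{lem:block}(i) for $B^*$ saves a further $\frac{\eps}{32}\dist(r,Q)$ in $C(r)$. Each player has at most two requests. So the collection has margin $x$, and Lemma~\ref{lem:real} applies.

A stable player has a $0$-good request, which is worth at least $(1-8\eps)(1-\eps)\mu_i(k_0)\ge(1-9\eps)\mu_i(k)$. Every other player has an $x$-good request. Here we use that spares are $x$-good, because $x\le\gamma N\le N/(4K)$.

Now we count disruptions. The first allocation makes at most $N$, and its amortized cost in Lemma~\ref{lem:real} is $O(N)$. As $x$ decreases, an unchanged block can only lose spares, and we charge each such deletion to the insertion of that spare. An arrival that creates no block inserts one spare. By Lemma~\ref{lem:real}(ii), these arrivals cost $O(\sum_{x=1}^{N}\sqrt{N/x})=O(N)$ in total.

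Any other arrival ends with exactly one new block $B_j$. It inserts weight $O(|B_j|)$, and at most $N$. By Lemma~\ref{lem:real}(i) it costs $O(\sqrt{|B_j|N})$, including the members of $B_j$ themselves. The blocks $B_1,\dots,B_J$ are consecutive intervals of arrivals. Let $y_j$ be the value of $x$ when the last member of $B_j$ arrived, and let $y_0=N-k_0$. Then
$$|B_j|=y_{j-1}-y_j>\gamma y_j .$$
This holds when loose players form a block, and merging preserves it. Hence $|B_j|\le y_{j-1}\le N(1+\gamma)^{1-j}$, and creating $B_j$ costs $O(N(1+\gamma)^{-j/2})$.

Before the first merge, each index $j$ is created at most once. From then on $J=\lfloor\gamma x\rfloor$ after every arrival, so each new block comes from Step~\ref{step:merge} and has index $\lfloor\gamma x\rfloor$. This equals a given $j$ for at most $1/\gamma$ values of $x$. Summing the geometric series gives $O(N)$.
\end{proof}

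We turn to general instances. Algorithm $\cA_{DMS}$, defined in Algorithm~\ref{alg:main}, keeps a set $P$ of {\em active} players and a set $G$ of goods available to them. Every newcomer joins $P$. A {\em retired} player keeps her bundle forever. To {\em allocate statically} among $k$ active players means to give each of them value at least $\rho_k\mu_i(k,G)$ from $G$.

\begin{algorithm}[htbp]
\caption{Algorithm $\cA_{DMS}(n_0)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A sequence of arriving players. Initially $P=\emptyset$ and $G=M$.
\LOOP
\STATE Wait for the next arrival, which starts a {\em phase}.
\WHILE{$|P|>n_0$ and some $i\in P$ and $S\subseteq G$ with $|S|\le1$ satisfy $v_i(S)\ge(1-\eps)\mu_i(|P|,G)$}
\STATE Retire $i$ with the bundle $S$. Remove $i$ from $P$ and $S$ from $G$.
\ENDWHILE
\STATE Set $n=|P|$. If $n\le n_0$, allocate statically and end the phase.
\STATE Call the $n$ active players {\em founders}. Set $k_0=n$ and $n'=n+\lfloor\gamma n/2\rfloor$.
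\STATE For each founder $i$ and $n\le k\le n'$, let $\lambda_i(k)=\lfloor\log_{1-\eps}(\mu_i(k,G)/\mu_i(n,G))\rfloor$.
\WHILE{$k_0\le n'$}
\STATE Let $N\in[k_0,n']$ be the largest integer such that at most $\gamma n/2$ founders have $\lambda_i(N)\ne\lambda_i(k_0)$.
\STATE Run a {\em stage} while $|P|=k_0,\dots,N$: follow a fresh run of $\cA^S_{DMS}(G,N)$ when $|P|\le N-1/\gamma$, and allocate statically otherwise.
\STATE Set $k_0=N+1$.
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:red}
For additive valuations and every integer $n_0\ge1$, algorithm $\cA_{DMS}(n_0)$ is $(n_0+O(1))$-disruptive, where $O(1)$ depends only on $\eps$. Its allocation at time $t$ is $\rho_t$-MMS if $t\le n_0$, and $\min\{1-9\eps,\rho_{n_0},\dots,\rho_t\}$-MMS if $t>n_0$.
\end{theorem}

\begin{proof}
Consider a phase with $n>n_0$ and a founder $i$, and write $\mu=\mu_i(n,G)$. She was not retired, so $\mu>0$ and every good in $G$ is worth less than $(1-\eps)\mu$ to her. Any bundle of value at least $\mu$ therefore splits into two parts of value at least $\eps\mu$. Indeed, if it has a good of value at least $\eps\mu$, we separate that good. Otherwise we greedily separate a part with value in $[\eps\mu,2\eps\mu)$. It follows that $\mu_i(2n,G)\ge\eps\mu$. Since $n'\le2n$, the function $\lambda_i$ is well defined, nondecreasing, and takes values in $[0,\eps^{-2}]$.

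If a stage is not the last of its phase, then more than $\gamma n/2$ founders have $\lambda_i(N+1)>\lambda_i(k_0)$. So the phase has at most $1+2/(\gamma\eps^2)$ stages. In each stage, $N-k_0\le\gamma n/2$, and every founder with $\lambda_i(N)=\lambda_i(k_0)$ is stable. The remaining players at the start of the stage are at most $\gamma n/2$ founders and at most $\gamma n/2$ later arrivals. Thus Lemma~\ref{lem:stage} applies.

\emph{Disruptions.} A stage has at most $1/\gamma$ static allocations, each disrupting at most $N\le2n$ players. With Lemma~\ref{lem:stage}, a phase with $n>n_0$ makes $O(n)$ disruptions apart from retirements. A completed phase of this kind contains at least $\gamma n/2$ arrivals, and the phase in progress at time $t$ has $n\le t$. A phase with $n\le n_0$ has one arrival and at most $n_0$ disruptions apart from retirements. Each player retires at most once. The total up to time $t$ is at most $(n_0+O(1))t$.

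\emph{Fairness.} Each retired player takes at most one good. So, by \eqref{eq:mono}, whenever $k$ players are active at time $t$, each of them has $\mu_i(k,G)\ge\mu_i(t,M)$. A player who retires at time $t$ thus receives at least $(1-\eps)\mu_i(t,M)$, and her share never increases afterwards. An active player receives at least $(1-9\eps)\mu_i(k,G)$ under Lemma~\ref{lem:stage}, and at least $\rho_k\mu_i(k,G)$ in a static allocation. If $t\le n_0$, nobody has retired and the allocation is static. If $t>n_0$, then $n_0\le k\le t$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are a constant $\tau(\eps)$ and a deterministic $\tau(\eps)$-disruptive algorithm for the DMS problem with additive valuations whose allocation at every time $t$ is $\min\{1-\eps,\rho_t\}$-MMS. In particular, it is $(1-\eps)$-MMS for all $t\ge n_0(\eps)$.
\end{theorem}

\begin{proof}
Take $n_0=n_0(\eps)$ from Theorem~\ref{thm:static}. Apply Theorem~\ref{thm:red} with $1/\lceil20/\eps\rceil$ in place of $\eps$.
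\end{proof}

Now suppose that players may also depart. If shares are computed from the number of players who have ever arrived, Theorem~\ref{thm:main} holds unchanged, since the algorithm can keep simulating the departed players. For the number of players actually present, we obtain a guarantee with a slightly relaxed share.

\begin{theorem}\label{thm:dep}
Let players with additive valuations arrive and depart one at a time. For every $\eps\in(0,1)$ there are a constant $n_1(\eps)$ and a deterministic algorithm with $O_\eps(1)$ amortized disruptions per event such that, whenever $k\ge n_1(\eps)$ players are present, each has value at least $(1-\eps)\mu_i(\lceil(1+\eps)k\rceil,M)$.
\end{theorem}

\begin{proof}
By rescaling, it suffices to obtain the factor $1-8\eps$ for $\eps$ as in Section~\ref{sec:req}. Let $G=M$ and $n_1=8c/\eps$. We work in periods. Suppose $n$ players are present after the first event of a period. If $n<n_1$, allocate statically and end the period.

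Otherwise put $x=\lfloor\eps n/2\rfloor\ge4c$ and $N=n+x$, and serve the $n$ players afresh as one block. The period lasts for $\lfloor x/(4c)\rfloor$ further events. Each newcomer gets her spare, and each departing player's request is deleted. The weight bounds sum to at most $n+c+x/4\le N-x/2$, and $n\ge N/2$, so the collection always has margin $x$. By Lemma~\ref{lem:real}, the period costs $O(n)$. It contains $\Omega(n)$ events if it is completed, and in any case at least $n$ arrivals have occurred by its start. All requests are $0$-good. Throughout the period $k\ge n-x/4$, and so $(1+\eps)k\ge N$.
\end{proof}

Finally, we give adversary instances that limit how far Theorem~\ref{thm:main} can be strengthened. Part (a) is the indivisible form of the trade-off known for a homogeneous resource \cite{fpv15}.

\begin{theorem}\label{thm:low}
The following hold for deterministic algorithms for the DMS problem.
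\begin{enumerate}
\item[(a)] Let $\eps\le1/20$. A $\tau$-disruptive algorithm that is $(1-\eps)$-MMS from some fixed time on has $\tau\ge1/(64\eps)$, even if every player values every good at $1$.
\item[(b)] For $\alpha>1/2$, no recall-only algorithm is $\alpha$-MMS at all times, even with unlimited disruptions and values in $\{0,1\}$.
\item[(c)] If submodular valuations are allowed, an algorithm that is $\alpha$-MMS at all times, with $\alpha>0$, can be forced to make $\alpha n^2$ disruptions in $2n$ arrivals, for every $n$. This holds even for matroid rank functions.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $n$ be large and take $n!$ goods. Consider $t\ge n/2$ and $t'=\lceil(1+4\eps)t\rceil\le n$. Suppose $u$ of the first $t$ players are not disrupted during $(t,t']$. Counting the goods held at time $t'$ gives
$$(1-\eps)\Big(\frac ut+\frac{t'-u}{t'}\Big)\le1,\qquad\text{so}\qquad u\le\frac{\eps}{1-\eps}\cdot\frac{tt'}{t'-t}\le\frac{1+4\eps}{4(1-\eps)}\,t\le\frac t2 .$$
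The interval thus contains at least $n/4$ disruptions, and its length is at most $4\eps n+1$. For large $n$, at least $1/(16\eps)$ disjoint intervals of this form fit between $n/2$ and $n$.

(b) Take $12$ goods and five players who value each good at $1$. Their share is $2$ at both time $5$ and time $6$, so each must hold at least two goods at both times. At time $5$, at least three of them hold exactly two. Player $6$ values at $1$ the six goods of three such players, and values nothing else. Her share is $1$, so she must receive one of these goods. Its former owner is left with at most one good.

(c) The first $n$ players value each of $m$ goods at $1$, where $\alpha\lfloor m/(2n)\rfloor\ge2n$. Each of them holds at least $2n$ goods from her arrival through time $2n$. For $n<t\le2n$, let $v_t(S)$ be the number of $j\le n$ with $S\cap A_j^{t-1}\ne\emptyset$. This is a matroid rank function, and $\mu_t(t,M)=n$. So player $t$ must receive goods from at least $\alpha n$ of the first $n$ players.
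\end{proof}

\paragraph{Remark.}
Static instances with matroid rank valuations always have exact MMS allocations \cite{bv}. Part (c) therefore shows that the reduction in Theorem~\ref{thm:red} does not extend to submodular valuations: the obstacle lies in the dynamics, and not in the existence of fair allocations.

\section{Conclusion and Future Direction}

For arriving players with additive valuations, a constant amortized number of disruptions is enough to match the best static MMS guarantee, up to any fixed threshold $1-\eps$. This answers the question of \cite{lll} about indivisible goods in a model where earlier players may be compensated. Without compensation, no factor above $1/2$ can be maintained at all times.

Three questions remain. Our algorithm occasionally rebuilds the whole allocation of the active players, and we do not know whether a constant bound can hold at every single arrival. With departures, it is open whether the $\lceil(1+\eps)k\rceil$ bundles in Theorem~\ref{thm:dep} can be replaced by $k$. Lastly, our $\tau(\eps)$ depends on Dickson's lemma and on $n_0(\eps)$, while the lower bound is only $\Omega(1/\eps)$, so the true dependence on $\eps$ is unknown.

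\end{document}
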